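\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{With Three Agents and Indifferences,\\
the Decomposition of Strategyproofness Is Exponentially Unstable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider ordinal mechanisms that select one lottery over $m$ alternatives for $n$ agents with arbitrary weak preferences. Mennle and Seuken showed that strategyproofness is equivalent to three separation axioms. We ask whether a mechanism that almost satisfies these axioms must be close, at every profile, to a strategyproof mechanism. For one or two agents it must, with a loss polynomial in $m$. For three agents, we construct a mechanism under which no misreport gains more than $4\cdot 1.32^{-m}$, but whose distance from every strategyproof mechanism is at least $1/6$. For $m\geq n$ and $n\to\infty$, the worst ratio of distance to violation is $n^{(1/2+o(1))m}$. Under suitable correlated priors, and for $m\geq n2^n$, tolerating gains of $1.32^{-m/2^n}$ raises the attainable expected welfare by a factor of order $n$, which is the largest order possible.
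\end{abstract}

\noindent\textbf{JEL:} D71, D82

\section{Introduction}

Collective decisions without money are usually based on rankings, and rankings often contain ties. A mechanism that turns rankings into a lottery is \emph{strategyproof} if no agent can ever raise their expected utility by lying. \citet{MS20} proved that this can be verified on \emph{separations} alone, where an agent splits one indifference class in two. The mechanism may shift probability only towards the preferred part, and it must preserve the probabilities of all higher and all lower classes. They state this decomposition for one agent and point out that it carries over to several. They propose it as a description of strategyproof mechanisms and as a smaller set of constraints for automated mechanism design.

There are two reasons to want a version of the decomposition that tolerates errors. First, a numerical solver enforces constraints only up to a tolerance, and one would like its output to be near a mechanism that is truly strategyproof. Second, a designer may accept small incentives to lie in return for better outcomes \citep{BP11,MS16}, and one would expect a negligible concession to bring a negligible return.

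For fixed numbers $n$ of agents and $m$ of alternatives, the error bound of \citet{Hof52} shows that a violation of size $\eps$ can be repaired by changing lotteries by at most $\Lambda\eps$. The question is how large $\Lambda$ is. Results for strict preferences suggest a polynomial. For example, the Gibbard--Satterthwaite theorem has an average-case robust version with losses polynomial in $n$ and $m$ \citep{MR15}.\footnote{The closest work with indifferences is \citet{MS16}, who show that the trade-off between manipulability and a linear objective is piecewise linear in each fixed setting. \citet{BP11} study what approximate strategyproofness achieves as $n$ grows. We know of no earlier superpolynomial lower bound on $\Lambda$.}

In this note, we show that $\Lambda$ is polynomial in $m$ for two agents and exponential for three (Theorem~\ref{thm:three} and Corollary~\ref{cor:values}). We bound $\Lambda$ from both sides by the inverses of a class of $0/1$ matrices (Theorem~\ref{thm:constant}), which determines its exponent asymptotically when $m\geq n\to\infty$. Other linear axioms on the reports of one or two agents cannot remove the instability (Corollary~\ref{cor:other}). Finally, we show that it can have a large effect on welfare (Theorem~\ref{thm:welfare}).

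The cause is that the invariance axioms control only the total probability of each indifference class. The class totals of three agents can determine a lottery uniquely, even though two lotteries with disjoint supports have totals that agree up to an exponentially small error.\footnote{A related gap between two and three marginals is known in probability. If $\mathbb{E}(X+Y)$ exists, it is determined by the laws of $X$ and $Y$ \citep{Sim77}, whereas three variables with given laws can add up to different constants \citep{CS83,PRWW}.}

\section{Model}

There are agents $N=\{1,\ldots,n\}$ and a set $M$ of $m$ alternatives. We write $\mathcal{R}$ for the weak orders on $M$ and $\mathcal{P}$ for the strict ones. A weak order partitions $M$ into indifference \emph{classes} $M_1,\ldots,M_K$, listed from best to worst. Its \emph{upper sets} are $M_1\cup\dots\cup M_k$ for $0\leq k\leq K$. For $x\in\mathbb{R}^M$ and $S\subseteq M$, let $x_S=\sum_{a\in S}x_a$. The unit vector of $a$ is $e_a$, and the indicator vector of $S$ is $\mathbf{1}_S$.

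A \emph{mechanism} is a map $\varphi:\mathcal{R}^N\to\Delta(M)$. It is \emph{$\eps$-strategyproof} if
\[
\varphi_S(R_i',R_{-i})\leq\varphi_S(R_i,R_{-i})+\eps
\]
for all agents $i$, profiles $R$, reports $R_i'$, and upper sets $S$ of $R_i$. It is \emph{strategyproof} if this holds with $\eps=0$. A utility function $u_i:M\to[0,1]$ is \emph{consistent} with $R_i$ if $u_i(a)\geq u_i(b)$ whenever $a\,R_i\,b$. Thus $\eps$-strategyproofness says that no misreport gains more than $\eps$ under any consistent utility function \citep[Theorem~1]{MS16}.

The \emph{distance} of $\varphi$ from strategyproofness is measured in total variation at the worst profile:
\[
\dist(\varphi)=\min_{\psi\text{ strategyproof}}\ \max_{R\in\mathcal{R}^N}\ \max_{S\subseteq M}\ |\varphi_S(R)-\psi_S(R)|.
\]
All constants hidden in $O(\cdot)$ are absolute.

\section{The Approximate Axioms}

A \emph{separation} is a pair of profiles $(R,R')$ that differ only in that one agent, whose classes in $R$ are $M_1,\ldots,M_K$, splits a class $M_\kappa$ into a better part $M_\kappa^1$ and a worse part $M_\kappa^2$, both nonempty. The following conditions are imposed on every separation.

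\begin{axiom}[$\eps$-responsiveness]
$\varphi_{M_\kappa^1}(R')\geq\varphi_{M_\kappa^1}(R)-\eps$ and $\varphi_{M_\kappa^2}(R')\leq\varphi_{M_\kappa^2}(R)+\eps$.
\end{axiom}

\begin{axiom}[$\eps$-upper invariance]
$|\varphi_{M_k}(R')-\varphi_{M_k}(R)|\leq\eps$ for all $k<\kappa$.
\end{axiom}

\begin{axiom}[$\eps$-lower invariance]
$|\varphi_{M_k}(R')-\varphi_{M_k}(R)|\leq\eps$ for all $k>\kappa$.
\end{axiom}

The \emph{violation} $\nu(\varphi)$ is the least $\eps\geq0$ for which all three axioms hold. Theorem~1 and Remark~2 of \citet{MS20}, applied to each agent, state that $\varphi$ is strategyproof if and only if $\nu(\varphi)=0$.

Under an $\eps$-strategyproof mechanism, an agent who switches between two reports changes the probability of a common upper set by at most $\eps$. Writing each set in the axioms as a difference of two upper sets of the finer order gives
\begin{equation}\label{eq:nu}
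\nu(\varphi)\leq2\eps\qquad\text{for every $\eps$-strategyproof }\varphi.
\end{equation}

\begin{definition}
The \emph{stability constant} $\Lambda(n,m)$ is the least number such that $\dist(\varphi)\leq\Lambda(n,m)\,\nu(\varphi)$ for all mechanisms with $n$ agents and $m$ alternatives.
\end{definition}

\section{Stability Results}

Let $\theta=1.3247\ldots$ be the real solution of $\theta^5=\theta^4+1$. Our main example rules out a polynomially robust decomposition.

\begin{theorem}\label{thm:three}
For all $n\geq3$ and $m\geq4$, there is a $4\theta^{-m}$-strategyproof mechanism $\varphi$ with $\dist(\varphi)\geq1/6$.
\end{theorem}

To say how far such examples can go, call a $0/1$ matrix \emph{$n$-partite} if its rows can be divided into at most $n$ groups so that rows in the same group have disjoint supports. Let $\chi(n,k)$ be the largest absolute value of an entry of $H^{-1}$, over all invertible $n$-partite matrices $H$ of order at most $k$.

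\begin{theorem}\label{thm:constant}
For all $n\geq1$ and $m\geq4$,
\[
\tfrac14\,\chi(n,m-3)\ \leq\ \Lambda(n,m)\ \leq\ O(n^5m^{14})\cdot\min\{3^n,(2n+1)^m\}\cdot\chi(n,m).
\]
\end{theorem}

\begin{corollary}\label{cor:values}
Let $m\geq4$.
\begin{enumerate}
\item If $n\leq2$, then $\Lambda(n,m)=O(m^{14})$.
\item $\frac14\theta^{m-8}\leq\Lambda(3,m)\leq O(m^{14})\,3^{m/2}$.
\item $\Lambda(n,m)=n^{(1/2+o(1))m}$ as $n\to\infty$, uniformly over $m\geq n$.
\end{enumerate}
\end{corollary}

\begin{proof}
A $2$-partite matrix is a submatrix of the incidence matrix of a bipartite multigraph. It is therefore totally unimodular, so $\chi(n,m)=1$ for $n\leq2$. In general, each column of an $n$-partite matrix has at most $n$ ones. Cramer's rule and Hadamard's inequality give $\chi(n,m)\leq n^{m/2}$. This proves all three upper bounds, since the other factors in Theorem~\ref{thm:constant} are $2^{O(m)}$ when $n\leq m$. The lower bound in part~2 follows from Lemma~\ref{lem:rec} below.

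For part~3 we use the theorem of \citet{AV97} that there are invertible $0/1$ matrices $H_0$ of order $d$ with an entry $\alpha=(H_0^{-1})_{ab}$ of absolute value $d^{(1/2+o(1))d}$. Take $d=\lfloor n/\ln n\rfloor$ and $\ell=\lfloor(m-3)/d\rfloor$. Let $H$ have $\ell$ diagonal blocks $H_0$, a single $1$ in position $(b,a)$ of each block just below the diagonal, and zeros elsewhere. Group the rows by their position within the block and by the parity of the block. This shows that $H$ is $2d$-partite, and $2d\leq n$ for large $n$.

Solve $Hv=(e_b,0,\ldots,0)$ block by block. Coordinate $a$ of the first block is $\alpha$, and it is multiplied by $-\alpha$ from each block to the next. Hence $\chi(n,m-3)\geq|\alpha|^\ell=n^{(1/2-o(1))m}$, because $d\ell\geq m-3-d=(1-o(1))m$.
\end{proof}

The instability is not a consequence of choosing separations as the basic misreports.

\begin{corollary}\label{cor:other}
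Consider a linear inequality in the probabilities $\psi_a(R)$ that holds for all strategyproof mechanisms $\psi$. Suppose that the absolute values of its coefficients sum to at most $1$, and that the profiles it involves agree outside some pair of agents. Then the mechanism of Theorem~\ref{thm:three} violates it by at most $O(m^{14}\theta^{-m})$.
\end{corollary}

\begin{proof}
Fix the reports of the other agents. By \eqref{eq:nu} and Corollary~\ref{cor:values}, the resulting two-agent mechanism is within $O(m^{14}\theta^{-m})$ of a strategyproof one. The latter satisfies the inequality, since it becomes a strategyproof $n$-agent mechanism by ignoring the other agents.
\end{proof}

\begin{remark}
We do not determine the base of the exponential for three agents, which lies between $1.32$ and $1.74$. We also leave open the order of $\log\Lambda(n,m)$ when $n$ is much larger than $m$. The polynomial factors have not been optimized.
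\end{remark}

Our last result shows that the distance can matter to the agents. A \emph{prior} is a distribution, possibly correlated across agents, over profiles together with consistent utility functions in $[0,1]$. The \emph{welfare} of a mechanism is the expected sum of utilities under truthful reports.

\begin{theorem}\label{thm:welfare}
\leavevmode
\begin{enumerate}
\item For $n=5$ and $m\geq4$, there is a prior under which some $4\theta^{-m}$-strategyproof mechanism has welfare $2/3$, while every strategyproof mechanism has welfare at most $1/2$.
\item For $n\geq5$ and $m\geq n2^n$, there is a prior under which some $\theta^{-m/2^n}$-strategyproof mechanism has welfare at least $1/132$, while every strategyproof mechanism has welfare at most $1/(n-3)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The ratio in part~2 is optimal up to a constant factor. Random dictatorship with fixed tie-breaking is strategyproof and gives each agent at least $1/n$ of their highest utility, so no mechanism outperforms it by a factor above $n$. Our priors give some agents zero utility for all alternatives. A small perturbation makes all utilities represent the orders exactly and changes the welfare values arbitrarily little.
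\end{remark}

\section*{Proof of Theorem~\ref{thm:three}}

We first turn lotteries with nearly equal class totals into a mechanism on the full domain (Lemma~\ref{lem:embed}). We then obtain such lotteries from matrices (Lemma~\ref{lem:matrix}) and exhibit a suitable $3$-partite matrix (Lemma~\ref{lem:rec}).

\begin{lemma}\label{lem:embed}
Let $q\geq2$, and let $X\subset M$ satisfy $|M\setminus X|\geq q$. Let $\Pi_1,\ldots,\Pi_n$ be partitions of $X$ and let $w\in\Delta(X)$. For $j\in\mathbb{Z}_q$, let $p^j\in\Delta(X)$ and let $A_j\subseteq X$ be pairwise disjoint sets. Suppose that
\begin{itemize}
\item[(a)] each $\mathbf{1}_{A_j}$ is a linear combination of the vectors $\mathbf{1}_C$ with $C\in\Pi_1\cup\dots\cup\Pi_n$;
\item[(b)] $\sum_{C\in\Pi_i}|p^j_C-w_C|\leq\eta$ for all $i$ and $j$.
\end{itemize}
Then there are profiles $R^r$, for $r\in\mathbb{Z}_q^n$, with the following properties, where $s=r_1+\dots+r_n\in\mathbb{Z}_q$.
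\begin{enumerate}
\item For uniformly random $r$, every strategyproof $\psi$ satisfies $\mathbb{E}\,\psi_{A_s}(R^r)\leq1/q$.
\item Some $(\eta/n)$-strategyproof $\varphi$ satisfies $\varphi(R^r)=\frac{n-1}{n}w+\frac1np^s$ for all $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose distinct alternatives $z_j\in M\setminus X$ for $j\in\mathbb{Z}_q$. In $R^r$, the classes of agent $i$ are the sets in $\Pi_i$ in a fixed order, then $\{z_{r_i}\}$, and then all remaining alternatives. We call these $q$ orders of agent $i$ \emph{marked}.

\emph{Part 1.} Every $C\in\Pi_i$ is a difference of two upper sets common to all marked orders of $i$. Hence $\psi_C(R^r)$ does not depend on $r_i$. By (a), $\psi_{A_j}(R^r)$ is a sum of functions that each ignore one coordinate of $r$. Since $s$ is uniform and independent of any $n-1$ coordinates,
\[
\mathbb{E}\,\psi_{A_s}(R^r)=\frac1q\sum_j\mathbb{E}\bigl[\psi_{A_j}(R^r)\mid s=j\bigr]=\frac1q\sum_j\mathbb{E}\,\psi_{A_j}(R^r)\leq\frac1q .
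\]

\emph{Part 2.} If $R_i$ is marked, let $b^i(R_i)=w$. Otherwise, let $b^i(R_i)$ put mass $w_C$ on one $R_i$-best alternative of $C$, for each $C\in\Pi_i$. Define $\varphi$ at the profiles $R^r$ as in the statement, and let $\varphi(R)=\frac1n\sum_ib^i(R_i)$ at all other profiles.

Fix $i$ and $R_{-i}$. In both cases of the definition,
\[
\varphi(R_i,R_{-i})=\frac1n\sum_{l\neq i}b^l(R_l)+\frac1n\,x(R_i),
\]
where $x(R_i)=b^i(R_i)$ if $R_i$ is unmarked, and $x(R_i)$ is $w$ or one of the $p^j$ if $R_i$ is marked. Given $S\subseteq M$, let $U$ be the union of the sets in $\Pi_i$ that meet $S$. By (b), $|x_U(R_i)-w_U|\leq\eta/2$ for every report $R_i$. Moreover, $x_S(R_i)\leq x_U(R_i)$.

If $S$ is an upper set of $R_i$, the last inequality is an equality. Indeed, for a marked order we have $S\cap X=U$. For an unmarked order, a best alternative of $C$ lies in $S$ whenever $C$ meets $S$. So for any misreport $R_i'$,
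\[
x_S(R_i')\leq w_U+\eta/2\leq x_S(R_i)+\eta. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:matrix}
Let $m\geq4$ and $\chi=\chi(n,m-3)$. The hypotheses of Lemma~\ref{lem:embed} can be met with $q=2$, $\eta=1/\chi$, $w_{A_j}=1/2$, and $p^j_{A_j}=1$. Consequently, there is a $1/(n\chi)$-strategyproof mechanism $\varphi$ with $\dist(\varphi)\geq1/(2n)$.
\end{lemma}

\begin{proof}
Let $H$ be a matrix of order $k\leq m-3$ that attains $\chi$, and let $v$ be a column of $H^{-1}$ containing an entry $\pm\chi$. Put $X=\{1,\ldots,k\}\cup\{*\}$ and extend $v$ by $v_*=-\sum_{t\leq k}v_t$. Then $v_X=0$, and therefore $\|v\|_1\geq2\chi$.

Let $\Pi_i$ consist of the supports of the rows in group $i$, together with the remainder of $X$, which contains $*$. Since $H$ is invertible, the indicators of these sets span $\mathbb{R}^X$. So (a) holds for any choice of the $A_j$. Since $Hv$ is a unit vector, $v$ has total $1$ on one row support and total $-1$ on the remainder in the same partition. All its other totals vanish.

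Let $|v|$ be the vector of absolute values, and set
\[
w=\frac{|v|}{\|v\|_1},\qquad p^j=\frac{|v|+(-1)^jv}{\|v\|_1},\qquad A_j=\{a\in X:(-1)^jv_a>0\}.
\]
The sums in (b) are at most $2/\|v\|_1\leq1/\chi$. Also $w_{A_j}=1/2$ and $p^j_{A_j}=1$. The mechanism from Lemma~\ref{lem:embed} has $\varphi_{A_s}(R^r)=\frac12+\frac1{2n}$ for all $r$, whereas every strategyproof $\psi$ has $\psi_{A_s}(R^r)\leq\frac12$ for some $r$.
\end{proof}

Define $a_t=0$ for $t\leq0$, $a_1=1$, and $a_t=a_{t-1}+a_{t-5}$ for $t\geq2$. For $1\leq t\leq k$, let
\[
C_t=\{t,\,t-1,\,t-5\}\cap\{1,\ldots,k\},\qquad v_t=(-1)^{t-1}a_t .
\]

\begin{lemma}\label{lem:rec}
\leavevmode
\begin{enumerate}
\item The matrix with rows $\mathbf{1}_{C_t}$ is invertible, and it is $3$-partite when its rows are grouped by $t$ modulo $3$.
\item We have $v_{C_1}=1$ and $v_{C_t}=0$ for $t\geq2$. Moreover, $a_t\geq\theta^{t-5}$ for $t\geq1$, so $\chi(3,k)\geq\theta^{k-5}$.
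\item If $3$ divides $k$, then $\sum_tv_t=v_{k-2}$ and $\|v\|_1\leq11\,a_{k-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix is triangular with unit diagonal. The numbers $0,1,5$ are distinct modulo $3$, so sets in the same group are disjoint.

For $t\geq2$ we have $v_{C_t}=(-1)^{t-1}(a_t-a_{t-1}-a_{t-5})=0$. Thus $v$ is the first column of the inverse. The bound on $a_t$ follows by induction from $a_1=\dots=a_5=1$ and $\theta^5=\theta^4+1$.

If $3$ divides $k$, the sets $C_3,C_6,\ldots,C_k$ partition $\{1,\ldots,k\}\setminus\{k-2\}$, which gives $\sum_tv_t=v_{k-2}$. Put $T=k-2$. The sequence $(a_t)$ is nondecreasing, so $a_{T+j}\leq(j+1)a_T$ for $0\leq j\leq5$. Summing $a_t=a_{t+5}-a_{t+4}$ over $1\leq t\leq k$ yields
\[
\|v\|_1\leq a_{T+7}=a_{T+5}+a_{T+1}+a_{T+2}\leq11\,a_T. \qedhere
\]
\end{proof}

For $n=3$, Lemmas~\ref{lem:matrix} and~\ref{lem:rec} give a $\frac13\theta^{8-m}$-strategyproof mechanism at distance at least $1/6$, and $\theta^8<12$. For $n>3$, let this mechanism ignore the additional agents. Its distance does not decrease, because fixing their reports in a strategyproof mechanism leaves a strategyproof three-agent mechanism. This proves Theorem~\ref{thm:three}.

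\section*{Proof of Theorem~\ref{thm:constant}}

The lower bound follows from Lemma~\ref{lem:matrix} and \eqref{eq:nu}. For the upper bound, we first restore the two invariance axioms, allowing negative probabilities (Lemmas~\ref{lem:inv}--\ref{lem:weak}). We then restore responsiveness and nonnegativity (Lemma~\ref{lem:mix}). In this section, $\chi=\chi(n,m)\geq1$, and $\|\cdot\|$ is the maximum absolute value over all coordinates and all profiles.

\begin{definition}
Let $J\subseteq N$. A map $g$ from $\mathcal{R}^J$ or $\mathcal{P}^J$ to $\mathbb{R}^M$ is \emph{$\delta$-invariant} if $g_M$ is constant and $g_S$ changes by at most $\delta$ whenever one agent switches between two orders that both have $S$ as an upper set. It is \emph{invariant} if this holds with $\delta=0$.
\end{definition}

\begin{lemma}\label{lem:inv}
Every mechanism $\varphi$ is $2m^2\nu(\varphi)$-invariant.
\end{lemma}

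\begin{proof}
Let $\emptyset\neq S\neq M$. Any order with upper set $S$ arises from the order with classes $S$ and $M\setminus S$ by at most $m$ separations. In each of them, either $S$ is a union of classes above the split class, or $M\setminus S$ is a union of classes below it. So each separation changes $\varphi_S$ by at most $m\,\nu(\varphi)$.
\end{proof}

An \emph{$ab$-swap} exchanges two adjacent alternatives $a,b$ in one agent's strict order. Any two strict orders are joined by at most $m^2$ swaps, involving only pairs on which the two orders disagree.

Under an $ab$-swap, the pair $\{a,b\}$ and each singleton outside it are differences of common upper sets. Their totals under a $\delta$-invariant map therefore change by at most $2\delta$. In particular, an invariant map changes by a multiple of $e_a-e_b$. Conversely, a map on $\mathcal{P}^J$ with this property for all swaps is invariant, since two orders with a common upper set $S$ are joined by swaps inside $S$ and inside $M\setminus S$.

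The next proof follows, with error terms, the decomposition into unilateral and duple parts due to \citet{Gib77}.

\begin{lemma}\label{lem:strict}
For every $\delta$-invariant $g:\mathcal{P}^J\to\mathbb{R}^M$, there is an invariant $\hat g$ with $\hat g_M=g_M$ and $\|g-\hat g\|=O(n^3m^6\delta)$.
\end{lemma}

\begin{proof}
The \emph{effect} of a swap is the change it causes in the map. Given swaps by two different agents, their \emph{second difference} is the change that one swap causes in the effect of the other. It is symmetric in the two swaps.

Let $\sigma$ be a second difference of $g$ for swaps of two different pairs. Every coordinate outside one of the pairs has absolute value at most $4\delta$. If the pairs are $\{a,b\}$ and $\{a,c\}$, the remaining coordinate satisfies $|\sigma_a|\leq|\sigma_{\{a,b\}}|+|\sigma_b|\leq8\delta$. Thus $\|\sigma\|\leq8\delta$, and summing along a path of swaps gives:
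\begin{itemize}
\item[$(*)$] The effect on $g$ of an $ab$-swap changes by at most $8m^2\delta$ when another agent changes their order without changing their ranking of $a$ and $b$.
\end{itemize}

For each pair $\{a,b\}$, fix two strict orders that differ by an $ab$-swap. Let $P^{ab}$ be the profile in which each agent $i$ has the one of these that agrees with $P_i$ on $\{a,b\}$. Numbering the alternatives, define
\[
d(P)=\sum_{a<b}g_a(P^{ab})\,(e_a-e_b),\qquad h=g-d .
\]
An $ab$-swap affects only the summand for $\{a,b\}$. Hence $d$ is invariant and $h$ is $\delta$-invariant.

We claim that all second differences of $h$ are $O(nm^2\delta)$. For swaps of different pairs, the second difference of $d$ is zero, so the claim holds. Now let agents $i$ and $j$ both swap $a$ and $b$, where $a<b$. Let $\sigma$ be the second difference of $g$, and let $\sigma'$ be the second difference of $g$ at the four corresponding profiles $P^{ab}$.

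Write $\sigma$ as a difference of two effects of $i$'s swap, and use $(*)$ to replace the orders of all other agents by the fixed ones. Then write the result as a difference of two effects of $j$'s swap, and replace the orders of $i$. This shows $\|\sigma-\sigma'\|\leq16nm^2\delta$. The second difference of $d$ is $\sigma'_a(e_a-e_b)$, which is within $4\delta$ of $\sigma'$. The claim follows.

Fix a profile $P^0$ and let $h^i(P_i)=h(P_i,P^0_{-i})-h(P^0)$. Move from $P^0$ to $P$ one agent at a time. The change in $h$ at agent $i$'s step differs from $h^i(P_i)$ by a sum of at most $m^2\cdot nm^2$ second differences. Therefore
\[
\Bigl\|h(P)-h(P^0)-\sum_{i\in J}h^i(P_i)\Bigr\|=O(n^3m^6\delta).
\]

Each $h^i$ is $\delta$-invariant with $h^i_M=0$. For each $S$, let $f^i(S)$ be the value of $h^i_S$ at one fixed order with upper set $S$. Define $\hat h^i_a(P_i)=f^i(U\cup\{a\})-f^i(U)$, where $U$ is the set of alternatives above $a$ in $P_i$. Then $\hat h^i_S(P_i)=f^i(S)$ for all upper sets $S$ of $P_i$. So $\hat h^i$ is invariant and within $2\delta$ of $h^i$. Take $\hat g=d+h(P^0)+\sum_i\hat h^i$.
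\end{proof}

For a weak order $R_i$, let $L(R_i)$ be the space of vectors whose total is zero on every class of $R_i$, or equivalently on every upper set. Given orders $(R_i)_{i\in B}$, let $L_B=\bigcap_{i\in B}L(R_i)$, with $L_\emptyset=\mathbb{R}^M$.

\begin{lemma}\label{lem:project}
Fix weak orders $(R_i)_{i\in B}$ with $\emptyset\neq B\subseteq N$. Let $g:\mathcal{P}^J\to\mathbb{R}^M$ be invariant, and suppose that $|g_C(P)|\leq\gamma$ for all $P$ and all classes $C$ of these orders. Then there is an invariant $\hat g:\mathcal{P}^J\to L_B$ with $\|g-\hat g\|\leq3nm^2\chi\gamma$.
\end{lemma}

\begin{proof}
Call the nonempty intersections of one class from each $R_i$ \emph{cells}, and fix an order of the cells. Let $\bar P$ be the profile in which each agent ranks the cells in this order, and ranks the alternatives within each cell as in $P$.

If $a$ and $b$ lie in different cells, some class contains $a$ but not $b$. So the effect $t(e_a-e_b)$ of an $ab$-swap has $|t|\leq2\gamma$. Since $P$ and $\bar P$ disagree only on such pairs, $\|g(P)-g(\bar P)\|\leq2nm^2\gamma$.

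An $ab$-swap in $P$ leaves $\bar P$ unchanged unless $a$ and $b$ share a cell. In that case it induces an $ab$-swap in $\bar P$, and $e_a-e_b\in L_B$. Hence $P\mapsto g(\bar P)$ is invariant, and its values lie in $x+L_B$, where $x$ is any one of them.

Let $H$ be the $n$-partite matrix whose rows are the indicators of the classes of the $R_i$. Choose an invertible submatrix of order $\operatorname{rank}H\leq m$. It is also $n$-partite. Inverting it gives a vector $y$, supported on the chosen columns, such that $Hy$ and $Hx$ agree on the chosen rows and $\|y\|\leq m\chi\gamma$. The chosen rows span the row space of $H$, so $x-y\in L_B$. Take $\hat g(P)=g(\bar P)-y$.
\end{proof}

Let $\Gamma=\sum_{l=0}^{m}\binom nl2^l$, and note that $\Gamma\leq\min\{3^n,(2n+1)^m\}$.

\begin{lemma}\label{lem:weak}
For every $\delta$-invariant mechanism $\varphi$, there is an invariant $\hat\varphi:\mathcal{R}^N\to\mathbb{R}^M$ with $\hat\varphi_M=1$ and $\|\varphi-\hat\varphi\|=O(n^4m^9\Gamma\chi\delta)$.
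\end{lemma}

\begin{proof}
We expand $\varphi$ into terms that can be corrected separately, so that the factor $\chi$ is paid only once.

\emph{Expansion.} Fix a profile $R$. Call agent $i$ \emph{redundant for} $B\subseteq N$ if $L_{\{l\in B:\,l<i\}}\subseteq L(R_i)$, and let $F(B)$ be the set of these agents. Call $B$ \emph{basic} if $B\cap F(B)=\emptyset$. Whether $B$ is basic depends only on $R_B$. A basic set has at most $m$ members, because each member lowers the dimension of the intersection. Also $F(\emptyset)=\emptyset$.

Every $T\subseteq N$ satisfies $B\subseteq T\subseteq B\cup F(B)$ for exactly one basic $B$.\footnote{This is an analogue of the partition of subsets into intervals by matroid activities \citep{Cra69}.} To see this, scan $T$ in increasing order. Each agent must be put into $B$ exactly when they are not redundant for the set chosen so far, and this rule produces a valid $B$.

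Let $\tau R_i$ be the strict order obtained from $R_i$ by breaking ties in a fixed way. For $U,T\subseteq N$, put
\[
\Phi(U)=\varphi(R_U,\tau R_{N\setminus U}),\qquad \mu(T)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\Phi(U).
\]
M\"obius inversion gives $\varphi(R)=\sum_T\mu(T)$. For disjoint $B$ and $F$, the sum of $\mu(T)$ over $B\subseteq T\subseteq B\cup F$ equals $\sum_{U\subseteq B}(-1)^{|B\setminus U|}\Phi(U\cup F)$. Hence
\begin{equation}\label{eq:expand}
\varphi(R)=\sum_{B\text{ basic}}g^{B,F,R_{B\cup F}}(\tau R_J),
\end{equation}
where $F=F(B)$, $J=N\setminus(B\cup F)$, and for all $P_J\in\mathcal{P}^J$,
\[
g^{B,F,R_{B\cup F}}(P_J)=\sum_{U\subseteq B}(-1)^{|B\setminus U|}\,\varphi(R_{U\cup F},\,\tau R_{B\setminus U},\,P_J).
\]

\emph{Correction.} Each of these maps $g$ is $2^{|B|}\delta$-invariant. For $B=\emptyset$, Lemma~\ref{lem:strict} provides an invariant $\hat g$ with $\hat g_M=1$.

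For $B\neq\emptyset$, let $C$ be a class of $R_i$ with $i\in B$. It is a difference of two upper sets common to $R_i$ and $\tau R_i$. Pairing the terms for $U$ and $U\cup\{i\}$ gives $|g_C|\leq2^{|B|}\delta$. Apply Lemma~\ref{lem:strict}, and then Lemma~\ref{lem:project} with $\gamma=O(n^3m^72^{|B|}\delta)$. This yields an invariant $\hat g$ with values in $L_B$ and $\|g-\hat g\|=O(n^4m^9\chi2^{|B|}\delta)$.

Choose $\hat g$ once for each triple $(B,F,R_{B\cup F})$, and define $\hat\varphi$ by \eqref{eq:expand} with $\hat g$ in place of $g$. Then $\hat\varphi_M=1$, and summing the errors gives the stated bound.

\emph{Invariance.} Let $R$ and $R'$ differ only for agent $i$, and let $S$ be an upper set of both $R_i$ and $R_i'$. At either profile, the terms with $i\in B$ have total zero on $S$. The basic sets $B$ with $i\notin B$ are the same at both profiles, and so are $L_B$ and $F(B)\setminus\{i\}$. Fix such a $B$.

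If $i$ is redundant for $B$ at one of the two profiles, then $L_B$ is contained in $L(R_i)$ or in $L(R_i')$. The terms for $B$ at $R$ and at $R'$ both lie in $L_B$, so both have total zero on $S$. Otherwise, the two terms are values of the same invariant map $\hat g$, at profiles that differ only in $\tau R_i$ and $\tau R_i'$. Both of these orders have $S$ as an upper set, so the totals on $S$ agree. Thus $\hat\varphi_S(R)=\hat\varphi_S(R')$.
\end{proof}

The last step is the familiar device of mixing with a mechanism that has strict incentives, as in \citet{NST12}.

\begin{lemma}\label{lem:mix}
Let $\varphi$ be a mechanism, and let $\hat\varphi$ be invariant with $\hat\varphi_M=1$ and $\|\varphi-\hat\varphi\|\leq\zeta$. Then $\dist(\varphi)\leq nm^2\nu(\varphi)+3nm^3\zeta$.
\end{lemma}

\begin{proof}
Let $\beta$ draw an agent and two alternatives uniformly and independently, and select the alternative that the agent prefers, using a fair coin for ties. An upper set $S$ of the drawn agent receives probability $1-(1-|S|/m)^2$, so $\beta$ is invariant. Every alternative has probability at least $1/m^2$, and every separation raises $\beta_{M_\kappa^1}$ by at least $1/(nm^2)$.

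Put $\lambda=nm^2(\nu(\varphi)+2m\zeta)$ and $\psi=(\hat\varphi+\lambda\beta)/(1+\lambda)$. Since $\lambda/m^2\geq\zeta$, the values of $\psi$ are lotteries. Since $\psi$ is invariant, a separation preserves $\psi_{M_k}$ for every $k$, including $\kappa$. It lowers $\hat\varphi_{M_\kappa^1}$ by at most $\nu(\varphi)+2m\zeta$, so it does not lower $\psi_{M_\kappa^1}$. Hence $\nu(\psi)=0$, and $\psi$ is strategyproof by the decomposition of \citet{MS20}. Finally, $|\psi_S-\varphi_S|\leq m\zeta+\lambda$ for all $S$.
\end{proof}

Lemmas~\ref{lem:inv} and~\ref{lem:weak} allow $\zeta=O(n^4m^{11}\Gamma\chi)\,\nu(\varphi)$. Lemma~\ref{lem:mix} then gives $\dist(\varphi)=O(n^5m^{14}\Gamma\chi)\,\nu(\varphi)$, which proves Theorem~\ref{thm:constant}.

\section*{Proof of Theorem~\ref{thm:welfare}}

Let $q=n-3$, and suppose that the hypotheses of Lemma~\ref{lem:embed} hold for three agents. Add one \emph{observer} for each $j\in\mathbb{Z}_q$, whose classes are always $A_j$ and then $M\setminus A_j$. The prior draws $r\in\mathbb{Z}_q^3$ uniformly and gives the first three agents the profile $R^r$. Observer $s=r_1+r_2+r_3$ has utility $\mathbf{1}_{A_s}$, and all other utilities are zero.

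Welfare is then the expected probability of $A_s$. The observers' orders are fixed, so Lemma~\ref{lem:embed} bounds the welfare of every strategyproof mechanism by $1/q$. The mechanism $\varphi$ of that lemma, ignoring the observers, is $(\eta/3)$-strategyproof and has welfare $\mathbb{E}\bigl[\frac23w_{A_s}+\frac13p^s_{A_s}\bigr]$. Part~1 now follows from Lemmas~\ref{lem:matrix} and~\ref{lem:rec}. Part~2 follows from the next lemma.

\begin{lemma}\label{lem:cube}
Let $n\geq5$, $q=n-3$, and $m\geq n2^n$. The hypotheses of Lemma~\ref{lem:embed} can be met for three agents with $\eta=\theta^{-m/2^n}$ and $p^j_{A_j}\geq1/44$ for all $j$.
\end{lemma}

\begin{proof}
Let $k$ be the largest multiple of $3$ with $2^{q+1}k\leq7m/8$. Since $m/2^n\geq5$, we have $k-7\geq3.5\,m/2^n-10\geq m/2^n$. With $v$ from Lemma~\ref{lem:rec}, let $y=v/v_{k-2}$. The coordinates of $y$ sum to $1$, and $1\leq\|y\|_1\leq11$. Moreover, $y_{C_t}=0$ for $t\geq2$, and $|y_{C_1}|\leq\theta^{7-k}\leq\eta$.

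\emph{The partitions.} Index the coordinates of $\{0,1\}^q$ by $\mathbb{Z}_q$. If $x_j=0$, let $x^{+j}$ be $x$ with coordinate $j$ changed to $1$. Each partition $\Pi_i$ has a set $Z^i$. For $i=1,2$, it also has a set $K^i_x$ for every $x\in\{0,1\}^q$. The set $X$ consists of the following alternatives.
\begin{itemize}
\item One alternative $*$, placed in $Z^1$, $Z^2$, and $Z^3$.
\item For each $j$ and each $x$ with $x_j=0$, one alternative $(x,j)$, placed in $K^1_x$, $K^2_{x^{+j}}$, and $Z^3$. For fixed $j$, these alternatives form $A_j$.
\item For each of the $2^{q+1}$ sets $K=K^l_x$, a separate copy of $\{1,\ldots,k\}$. The sets $C_t$ of this copy with $t\equiv i\pmod 3$ become further members of $\Pi_i$. In $\Pi_i$, the rest of the copy is placed in $K$ if $i=l$, and in $Z^i$ otherwise.
\end{itemize}
As $1+q2^{q-1}+q\leq q2^q\leq m/8$, at least $q$ alternatives of $M$ remain outside $X$.

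\emph{Condition (a).} By Lemma~\ref{lem:rec}, the indicators of the sets $C_t$ span all vectors supported on the copies. Outside the copies, $\sum_xx_j(\mathbf{1}_{K^2_x}-\mathbf{1}_{K^1_x})$ agrees with $\mathbf{1}_{A_j}$.

\emph{Condition (b).} Let $y[K]$ be the vector $y$ placed on the copy for $K$, and define
\[
W=\sum_K\bigl|y[K]\bigr|,\qquad
D^j=\sum_{x:\,x_j=0}\Bigl(e_{(x,j)}+e_*-y[K^1_x]-y[K^2_{x^{+j}}]\Bigr).
\]
Each copy occurs at most once in $D^j$, and the coordinates of $D^j$ sum to zero. Hence $w=W/\|W\|_1$ and $p^j=(W+D^j)/\|W\|_1$ are lotteries. Since $2^{q+1}\leq\|W\|_1\leq11\cdot2^{q+1}$, we get $p^j_{A_j}=2^{q-1}/\|W\|_1\geq1/44$.

Up to an error of $2\eta$ in $\ell_1$ norm, the totals of $y[K]$ on $\Pi_i$ form a unit mass on the set that received the rest of its copy. In each summand of $D^j$, and for each $i$, the two unit masses obtained in this way cancel those of $e_{(x,j)}$ and $e_*$. Therefore
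\[
\sum_{C\in\Pi_i}|p^j_C-w_C|\leq\frac{2^{q-1}\cdot4\eta}{2^{q+1}}=\eta. \qedhere
\]
\end{proof}

\end{document}
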